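# Computationally Efficient RL under Linear Bellman Completeness without Boundedness

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear Bellman completeness is usually motivated as a common generalization of linear MDPs and the Linear Quadratic Regulator (LQR). Yet the known efficient algorithms need bounded features, which excludes the LQR. They also need either deterministic transitions or a polynomial bound on parameter norms. We give a polynomial-time online algorithm that replaces all of these requirements with a coordinate-free fourth-moment condition. For bounded rewards, it handles stochastic transitions with no dependence on any norm or on the number of actions. For unbounded costs, it returns a policy within a factor $1+\varepsilon$ of optimal, with only logarithmic dependence on how fast costs can grow. The same algorithm therefore learns explorable linear MDPs and unstable, time-varying LQRs, the latter without controllability, nondegenerate noise or a stabilizing controller. It starts from policies whose coverage is exponentially poor and improves them by slightly perturbed value iteration. A one-sided comparison shows that any blow-up of the regression targets reveals a policy that improves coverage.

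## 1 Introduction

Reinforcement learning (RL) in large state spaces relies on approximating value functions. The basic condition under which least-squares value iteration is well specified is *linear Bellman completeness*: the Bellman backup of a linear function is linear. Part of its appeal is that it describes both linear MDPs (Jin et al., 2020) and the LQR. It thus suggests that one algorithm could serve both RL and control.

The setting is statistically tractable (Zanette et al., 2020a), but efficient algorithms came slowly. Wu et al. (2025) argued that bounds on parameter norms are an unnatural addition to the model. They gave an efficient algorithm that avoids such bounds when transitions are deterministic, and left stochastic transitions open. Fan (2026) recently handled stochastic transitions, at a cost polynomial in a norm bound $B$.

Two aims of this program remain unmet. The first is to allow stochastic transitions without a norm bound. The second is to cover the LQR, to which none of these algorithms applies. In an LQR, a bad policy can have exponentially large cost, and the backup of a quadratic function can be $-\infty$. Wu et al. verify completeness for positive semidefinite quadratics, but their Gaussian perturbations leave that set. The action-set widths behind the bonuses of Golowich and Moitra (2024) and Fan (2026) are infinite.

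We meet both aims under a fourth-moment condition with constant $\kappa$.

- For bounded rewards, our algorithm uses $\mathrm{poly}(d,H,\kappa)/\varepsilon^2$ episodes and time, given only maximization over actions at visited states (Theorem 1).
- For unbounded costs, it achieves relative error $\varepsilon$, and the scale of the problem enters only through a logarithm (Theorem 2).
- Every LQR with log-concave noise has $\kappa=O(1)$. It is learned in time polynomial in its dimensions, its horizon and the *logarithms* of its norms (Corollary 1).

The proof has three ingredients. First, we divide the features of each policy by that policy's own cost. Ruinous policies then give data as useful as good ones. Second, completeness implies that one-step probing covers every direction that matters, although exponentially poorly. We need no ridge term, so parameter norms never enter, and a determinant argument repairs the coverage in polynomially many rounds. Third, a fitted value function is bounded above by the perturbed cost-to-go of every policy in the data. It can become large only by becoming very negative, and then following it greedily leads somewhere new. This takes the place of truncation, which would destroy linearity.

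## 2 Related Works

**Efficient RL under Linear Bellman Completeness.** Zanette et al. (2020b) assume explorability and bounded parameters. Golowich and Moitra (2024) allow a constant number of actions, and Fan (2026) any finite number, both under a norm bound. For deterministic transitions, Wu et al. (2025) use an optimal design and an optimization oracle over all state-action pairs. Mhammedi et al. (2026) need only maximization over actions and bounded reward parameters.

**Exploration via Linear Rewards.** We take from Zanette et al. (2020b) the idea of planning for linear rewards whitened by the data covariance. From Wu et al. (2025) we take the observation that parameters may be arbitrarily large outside the span of the data. Barycentric spanners are due to Awerbuch and Kleinberg (2008), and Mhammedi et al. (2026), among others, use them as policy covers. Testing a ratio through the sign of a perturbed objective is classical (Dinkelbach, 1967).

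**Learning to Control.** The guarantees of Dean et al. (2020), and those of Moghaddam et al. (2025) without an initial stabilizing controller, are specific to the LQR and scale at least polynomially with system-dependent quantities. Chen and Hazan (2021) identify controllable systems using exponentially large inputs. Exponential lower bounds hold when regret or input energy is charged (Chen and Hazan, 2021; Tsiamis et al., 2022). We count episodes and time, and our exploration episodes may be expensive. Pates and Rantzer (2024) unify the LQR and positive systems when the model is known.

## 3 Preliminaries

We consider an episodic MDP with horizon $H$, an unknown initial distribution, unknown stochastic transitions and known features $\phi_h(s,a)\in\mathbb R^d$. At step $h$ the learner observes a cost $C_h\ge0$ with conditional mean
$$c_h(s,a)=\langle\omega_h,\phi_h(s,a)\rangle\ge1,$$
where $\omega_h$ is unknown. We assume $\sup_{s,a}\|\phi_h(s,a)\|/c_h(s,a)<\infty$. This only ensures integrability, and the supremum enters no bound.

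Let $J(\pi)=\mathbb E^\pi\sum_hc_h$, and let $J^\star$ be its infimum over all policies. A *rule* is a measurable map from states to actions. We write $\|f\|_{p,\pi}=(\mathbb E^\pi|f|^p)^{1/p}$. Running time counts oracle calls, feature evaluations and exact real operations, including square roots.

We use a few rules that span the actions at each state, possibly very badly.

**Assumption 1 (Probes).** We are given rules $\nu_{h,1},\dots,\nu_{h,m}$ and a number $\Lambda\ge2$ such that:

(a) For every $v$ and every distribution of $(s,a)$ with $\mathbb Ec_h(s,a)<\infty$,
$$\mathbb E|\langle v,\phi_h(s,a)\rangle|\le\Lambda\,\mathbb E[c_h(s,a)]\,\max_j\big(\mathbb E\langle v,\phi_h(s,\nu_{h,j}(s))\rangle^2\big)^{1/2}.$$

(b) For every $j$, we have $\mathbb Ec_1(s_1,\nu_{1,j}(s_1))\le\Lambda$ and $\mathbb E[c_{h+1}(s',\nu_{h+1,j}(s'))\mid s,a]\le\Lambda c_h(s,a)$.

Part (b) allows costs to grow by a factor $\Lambda$ at every step. Section 6 constructs probes for all our applications.

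With unbounded actions, a linear function need not have a minimizer. We ask for what a linear programming solver provides: an optimum, or a direction of escape.

**Definition 1 (Linear Bellman Completeness).** The MDP is linear Bellman complete if there are sets $\Theta_h\subseteq\mathbb R^d$ such that:

(a) For $\theta\in\Theta_h$, a *greedy rule* attains $V_\theta(s)=\min_a\langle\theta,\phi_h(s,a)\rangle$ at every state. If $h\ge2$, some vector $\mathcal T\theta$ satisfies $\langle\mathcal T\theta,\phi_{h-1}(s,a)\rangle=\mathbb E[V_\theta(s')\mid s,a]$ for all $(s,a)$.

(b) For $\theta\notin\Theta_h$ and $M\ge1$, there is an *escape rule* $\rho$ with
$$\mathbb E\langle\theta,\phi_h(s,\rho(s))\rangle\le\tfrac12\mathbb Ec_h(s,\rho(s))-M$$
for every state distribution satisfying $\mathbb Ec_h(s,\nu_{h,1}(s))\le M$.

The learner has an oracle that decides whether $\theta\in\Theta_h$ and evaluates the corresponding rule at a given state. Let $\Pi$ be the set of policies whose rule at each step is a probe, a greedy rule or an escape rule.

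The **bounded setting** is the usual one. Features are bounded, each state has a compact set of action features, rewards lie in $[0,1]$ with linear means, and $\Theta_h=\mathbb R^d$. We append a constant feature and let $C_h$ be $2$ minus the reward. Probes with $m=d$ and $\Lambda=2d$ can then always be computed.

**Assumption 2 (Fourth Moments).** For a known $\kappa\ge1$, we have $\mathbb E[C_h^4\mid s,a]\le\kappa^4c_h(s,a)^4$. Moreover, for all $\pi\in\Pi$, $h$ and $f=\langle v,\phi_h(s_h,a_h)\rangle$,
$$\|f\|_{4,\pi}\le\kappa\big(\|f\|_{2,\pi}+\sigma_h(v)\big)<\infty .$$
In the bounded setting, $\sigma_h(v)=\sup_\rho|\mathbb E^\rho f|$, over all policies $\rho$. Otherwise $\sigma_h(v)=0$.

### 3.1 Comparison with Assumptions in the Literature

Assumption 2 is invariant under invertible linear changes of the features. It allows directions that are unreachable, or reachable only at an arbitrarily small scale.

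**(1) Explorability.** Suppose $\|\phi_h\|\le1$ and $\sup_\rho|\mathbb E^\rho\langle v,\phi_h\rangle|\ge\beta\|v\|$ for all $v$, as in Zanette et al. (2020b). If constants are already linear in the features, as in a linear MDP, Assumption 2 holds with $\kappa=\max\{2,1/\beta\}$.

**(2) Determinism.** In the bounded setting, suppose transitions are deterministic and every possible initial state has probability at least $p$. Then $\kappa=\max\{2,p^{-1/4}\}$ works. This includes combination locks, so the assumption does not remove the need to explore.

**(3) Norm bounds.** Fan (2026) assumes that every linear function bounded by one has a parameter of norm at most $B$. This depends on the coordinates. Whitening by an optimal design over all state-action pairs would give $B\le\sqrt d$, but a learner who sees only visited states has no such design.

Assumption 2 can fail when some direction is reached only through very rare events. Our results therefore do not contain those of Fan (2026), or the deterministic results with arbitrary initial distributions.

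## 4 Algorithm

The algorithm maintains a list $\mathcal P\subseteq\Pi$ of $k$-step policies, called the *pool*, and increases $k$ from $1$ to $H$. A *batch* consists of $n$ fresh episodes of each $\pi\in\mathcal P$, ignoring steps after $k$. With $\widehat{\mathbb E}^\pi$ denoting the average over the episodes of $\pi$, set
$$\widehat J_\pi=\widehat{\mathbb E}^\pi\sum_{h\le k}C_h,\qquad \widehat\Sigma_{\pi,h}=\widehat J_\pi^{-2}\,\widehat{\mathbb E}^\pi[\phi_h\phi_h^\top],\qquad\widehat\Sigma_h=\sum_{\pi\in\mathcal P}\widehat\Sigma_{\pi,h}.$$
Appendix C.1 specifies $n$ and the number of rounds $R$.

**Algorithm 1: Cost-Normalized Exploration**

Start with the pool containing the empty policy. For $k=1,\dots,H$:

1. *Extend.* Replace each $\pi\in\mathcal P$ by the $m$ policies that follow $\pi$ and then play $\nu_{k,j}$.
2. *Improve.* Repeat $R$ times:
   - Draw a batch and factor $\widehat\Sigma_h^\dagger=\sum_{i\le d}g_{h,i}g_{h,i}^\top$ for each $h\le k$.
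   - For each $h$, $i$ and sign, call $\mathrm{Plan}(\mathcal P,\xi)$ with $\xi_h=\pm g_{h,i}/12$ and $\xi_{h'}=0$ for $h'\ne h$.
   - Append all the outputs to $\mathcal P$.
3. *Prune*, if $k<H$:
   - Draw a batch and delete every $\pi$ with $\widehat J_\pi>2(8\Lambda)^k$.
   - Draw another batch and factor $\widehat\Sigma_{\pi,h}=\sum_{i\le d}b_{\pi,h,i}b_{\pi,h,i}^\top$.
   - For each $h$, compute a spanner (Section 6) of $\{b_{\pi,h,i}\}_{\pi,i}$. Keep only the policies that contribute to some spanner.

Return $\mathrm{Plan}(\mathcal P,0)$.

**Algorithm 2: $\mathrm{Plan}(\mathcal P,\xi)$**

Set $V_{k+1}=0$. Below, "greedy" at step $i$ refers to $\theta_i$. For $h=k,\dots,1$:

1. Draw a batch. If $\widehat{\mathbb E}^\pi|V_{h+1}(s_{h+1})|>6\widehat J_\pi$ for some $\pi\in\mathcal P$, return the policy that follows $\pi$ through step $h$ and is greedy afterwards.
2. Fit
$$\theta_h=\xi_h+\widehat\Sigma_h^\dagger\sum_{\pi\in\mathcal P}\widehat J_\pi^{-2}\,\widehat{\mathbb E}^\pi\big[\phi_h\,(C_h+V_{h+1}(s_{h+1}))\big].$$
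3. If $\theta_h\notin\Theta_h$, return the policy that plays $\nu_{i,1}$ at steps $i<h$, plays the escape rule for $(\theta_h,\Lambda^H)$ at step $h$, and is greedy afterwards. Otherwise set $V_h=V_{\theta_h}$.

If the loop finishes, return the greedy policy.

Plan is weighted least-squares value iteration with no regularization, clipping or constraints. It stops early if its targets become large or its minimization becomes ill posed. In both cases, the policy it returns turns out to improve the pool.

## 5 Analysis

Throughout, $\varepsilon,\delta\in(0,1)$. To reach confidence $1-\delta$, we run Algorithm 1 $O(\log(2/\delta))$ times and select an output by validation. The proofs are in Appendices C and D.

### 5.1 Prelude: Learning with Bounded Rewards

**Theorem 1 (No Norm Bound).** In the bounded setting, under Definition 1 and Assumptions 1 and 2, the algorithm returns an $\varepsilon$-optimal policy with probability at least $1-\delta$. It uses
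$$\mathrm{poly}\big(d,H,m,\Lambda,\kappa,\log(2/\delta)\big)/\varepsilon^2$$
episodes and time. With the probes of Section 6.1, this is $\mathrm{poly}(d,H,\kappa,\log(2/\delta))/\varepsilon^2$.

No parameter norm, eigenvalue or number of actions appears, even inside a logarithm.

### 5.2 Learning with Unbounded Costs

**Theorem 2 (Relative Error).** Under Definition 1 and Assumptions 1 and 2 with $\sigma_h=0$, the algorithm returns $\widehat\pi$ with $J(\widehat\pi)\le(1+\varepsilon)J^\star$ with probability at least $1-\delta$. It uses
$$\mathrm{poly}\big(d,H,m,\kappa,\log\Lambda,\log(2/\delta)\big)/\varepsilon^2$$
episodes and time.

**Corollary 1 (LQR).** Let $x_{h+1}=A_hx_h+B_hu_h+w_h$, with $x_h\in\mathbb R^p$, $u_h\in\mathbb R^q$ and observed cost $x_h^\top Q_hx_h+u_h^\top R_hu_h$. All matrices are unknown. Let $x_1,w_1,w_2,\dots$ be independent and log-concave, possibly degenerate. Suppose that, for a known $L\ge2$,
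$$\|A_h\|,\ \|B_h\|,\ \mathbb E\|w_h\|^2\le L,\qquad L^{-1}\le\mathbb E\|x_1\|^2\le L,\qquad L^{-1}I\preceq Q_h,R_h\preceq LI.$$
With probability at least $1-\delta$, the algorithm finds an affine controller whose cost is at most $1+\varepsilon$ times the optimum. It uses $\mathrm{poly}(p,q,H,\log L,\log(2/\delta))/\varepsilon^2$ episodes and time.

### 5.3 Necessity of the Two Parameters

**Proposition 1.** In the setting of Theorem 2, take $H=1$ and $d=3$. Finding a policy of cost at most $2J^\star$ with probability $2/3$ requires, in the worst case,

(a) $\Omega(\kappa^4)$ episodes when $\Lambda=11$, and

(b) $\Omega(\log\Lambda/\log\log\Lambda)$ episodes when $\kappa=3$.

Thus unbounded costs require some tail condition, and the dependence on both $\kappa$ and $\log\Lambda$ is right up to a polynomial.

## 6 Opening the Black Box: Probes and Oracles

We use two published facts.

**Spanners** (Awerbuch and Kleinberg, 2008). Given a linear optimization oracle for a compact $X\subset\mathbb R^d$, one can find at most $d$ elements of $X$ that express every element of $X$ with coefficients in $[-2,2]$. This takes $\mathrm{poly}(d)$ calls and operations. If $X$ does not span $\mathbb R^d$, one first finds its span by optimizing in directions orthogonal to the elements found so far.

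**Polynomial moments** (Carbery and Wright, 2001). There is an absolute constant $\kappa_0$ such that every polynomial $f$ of degree at most two in a log-concave random vector satisfies $\|f\|_4\le\kappa_0\|f\|_2$.

### 6.1 Bounded Rewards

At state $s$, let the probes be the actions of a spanner of $\{\phi_h(s,a)\}_a$, with repetitions if there are fewer than $d$. Every linear function then satisfies $|f(s,a)|\le2\sum_j|f(s,\nu_{h,j}(s))|$. Since $1\le c_h\le2$, Assumption 1 holds with $m=d$ and $\Lambda=2d$.

### 6.2 The LQR: Proof of Corollary 1

Let the features be the monomials of degree at most two in $(x,u)$. Run the algorithm on
$$c_h=1+HL^2(x^\top Q_hx+u^\top R_hu)\ge1+\|x\|^2+\|u\|^2 .$$
The original optimal cost is at least $L^{-2}$. Hence relative error $\varepsilon/2$ for $c$ gives relative error $\varepsilon$ for the original cost.

Write $f=\langle\theta,\phi\rangle$ as $f_0(x)+u^\top f_1(x)+u^\top Pu$, with $P$ symmetric, and let $\Theta_h=\{\theta:P\succ0\}$.

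*Greedy rules.* If $P\succ0$, the minimizer $u=-\frac12P^{-1}f_1(x)$ is affine. So $V_\theta$ is quadratic in $x$, and its backup is quadratic in $(x,u)$.

*Probes.* Use the constant actions $0$, $\pm e_i$ and $e_i+e_j$ for $i<j$, with $\nu_{h,1}=0$. Let $S$ be the largest $L_2$ norm of $f(x,\nu_{h,j})$. Finite differences give $\|f_0\|_2\le S$, $\|f_{1,i}\|_2\le S$ and $|P_{ij}|\le2S$. By Cauchy–Schwarz,
$$\mathbb E|f|\le S\Big(1+\sqrt{q\,\mathbb E\|u\|^2}+2q\,\mathbb E\|u\|^2\Big)\le4qS\,\mathbb Ec_h .$$
Also $\mathbb E[\|x'\|^2\mid x,u]\le3L^2(\|x\|^2+\|u\|^2)+3L$. So Assumption 1 holds with $\Lambda=\max\{4q,6HL^5\}$.

*Escape rules.* If $P\not\succ0$, Gaussian elimination finds a unit vector $e$ with $e^\top Pe\le0$. Play $u=te$ with $t=4M(1+\|\theta\|_1)$. If $\mathbb Ec_h(x,0)\le M$, then
$$\mathbb Ef\le\|\theta\|_1M(1+t)\le t^2/2-M\le\tfrac12\mathbb Ec_h-M .$$

*Moments.* All these rules are affine. Under any $\pi\in\Pi$, the variable $f$ is therefore a polynomial of degree at most two in the log-concave vector $(x_1,w_1,w_2,\dots)$. Assumption 2 holds with $\kappa=\kappa_0$, and Theorem 2 applies. ∎

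## 7 Conclusion

Under a fourth-moment condition, linear Bellman completeness is efficiently learnable with stochastic transitions and with no bound on parameters, features or costs. One algorithm covers explorable linear MDPs and the LQR. We have not optimized the polynomials. For bounded rewards, it remains open whether a moment condition on single transitions can replace our condition on whole policies.

## References

- B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.
- A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.
- X. Chen and E. Hazan. Black-box control for linear dynamical systems. *COLT*, 2021.
- S. Dean, H. Mania, N. Matni, B. Recht and S. Tu. On the sample complexity of the linear quadratic regulator. *Found. Comput. Math.*, 2020.
- W. Dinkelbach. On nonlinear fractional programming. *Management Science*, 1967.
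- C. Fan. Computationally efficient reinforcement learning under linear Bellman completeness. arXiv:2612.08768, 2026.
- N. Golowich and A. Moitra. Linear Bellman completeness suffices for efficient online reinforcement learning with few actions. *COLT*, 2024.
- C. Jin, Z. Yang, Z. Wang and M. Jordan. Provably efficient reinforcement learning with linear function approximation. *COLT*, 2020.
- Z. Mhammedi, A. Rakhlin and N. Okolo. End-to-end efficient RL for linear Bellman complete MDPs with deterministic transitions. arXiv:2603.23461, 2026.
- A. Neshaei Moghaddam, A. Olshevsky and B. Gharesifard. Sample complexity of linear quadratic regulator without initial stability. arXiv:2502.14210, 2025.
- R. Pates and A. Rantzer. Optimal control on positive cones. arXiv:2407.18774, 2024.
- A. Tsiamis, I. Ziem, M. Morari, N. Matni and G. Pappas. Learning to control linear systems can be hard. *COLT*, 2022.
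- R. Wu, A. Sekhari, A. Krishnamurthy and W. Sun. Computationally efficient RL under linear Bellman completeness for deterministic dynamics. *ICLR*, 2025. arXiv:2406.11810.
- A. Zanette, A. Lazaric, M. Kochenderfer and E. Brunskill. Learning near optimal policies with low inherent Bellman error. *ICML*, 2020a.
- A. Zanette, A. Lazaric, M. Kochenderfer and E. Brunskill. Provably efficient reward-agnostic navigation with linear value iteration. *NeurIPS*, 2020b.

## A Table of Notation

All quantities refer to the current pool $\mathcal P$ and horizon $k$.

| Symbol | Meaning |
|---|---|
| $J(\rho)$ or $J_k(\rho)$ | $\mathbb E^\rho\sum_{h\le k}c_h$, which is at least $1$ |
| $x_h^\rho$ | $\mathbb E^\rho\phi_h(s_h,a_h)$ |
| $\Sigma_{\pi,h}$ | $\mathbb E^\pi[\phi_h\phi_h^\top]/J(\pi)^2$ |
| $\Sigma_h$ | $\sum_{\pi\in\mathcal P}\Sigma_{\pi,h}$ |
| $\lVert v\rVert_h$ | $(v^\top\Sigma_hv)^{1/2}$ |
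| $\lVert x\rVert_h^*$ | $\sup\{\langle v,x\rangle:\lVert v\rVert_h\le1\}$, infinite outside the range of $\Sigma_h$ |

## B Proof Overview

**Definition 2 (Cover).** For $\Gamma\ge1$, the pool is a $\Gamma$-*cover* if $\|x_h^\rho\|_h^*\le\Gamma J(\rho)$ for every $h\le k$ and every policy $\rho$ of finite cost.

Adding policies preserves this property. For a cover, every $x_h^\rho$ lies in the range of $\Sigma_h$, so errors in the null space have no effect.

Plan solves a perturbed problem exactly, or returns a policy whose cost the perturbation at least halves (Lemma 2). If some policy is poorly covered, one of the perturbations makes its cost negative. Plan then returns a policy that is itself poorly covered, and adding it doubles a determinant (Lemma 3). So about $dH\log\Gamma$ rounds turn a $\Gamma$-cover into a $30\sqrt d$-cover. Pruning and probing supply an initial cover for which $\log\Gamma$ is polynomial (Lemmas 5–7).

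## C Full Proof for Section 5

We prove Theorems 1 and 2 together. "The general setting" means that of Theorem 2.

### C.1 Parameters and Good Batches

For an integer $N$, define
$$F=416\,\kappa^3\Lambda^3d^{3/2}\sqrt{HN}\,\bar M,\qquad R=\lceil8dH\log_2(2dH\bar\Gamma)\rceil,$$
where the remaining quantities depend on the setting:

| Setting | $\bar M$ | $\bar\Gamma$ | $K$ |
|---|---|---|---|
| Bounded | $2H$ | $30\sqrt d\,F$ | $4\kappa^4(1+2H\bar\Gamma)$ |
| General | $4(8\Lambda)^H$ | $F^H$ | $4\kappa^4$ |

Let $N$ be the least positive integer with $N\ge dH(m+2R)$. Since $R$ grows logarithmically in $N$, we have $N=\mathrm{poly}(d,H,m,\log(2\kappa),\log\Lambda)$. Pruning leaves at most $dH$ policies, so $|\mathcal P|\le N$ always. Finally, set
$$\alpha=\frac{\varepsilon}{400d^2HN^2},\qquad n=\left\lceil\frac{16000\,d^2H^3N^2K^4}{\alpha^2}\right\rceil .$$

Under $\pi\in\mathcal P$, the vector $\phi_h$ lies in the range of $\Sigma_h$ almost surely. Put $\psi_h=(\Sigma_h^\dagger)^{1/2}\phi_h/J(\pi)$. A batch is *good* if the following hold for every $\pi\in\mathcal P$:

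- **(G1)** $|\widehat J_\pi-J(\pi)|\le\alpha J(\pi)$.
- **(G2)** $\|(\widehat{\mathbb E}^\pi-\mathbb E^\pi)\psi_h\psi_h^\top\|_F\le\alpha$ for every $h\le k$.

For a batch drawn at step $h$ of Plan, let $D_\pi=\mathbb E^\pi|V_{h+1}(s_{h+1})|$, $Y=C_h+V_{h+1}(s_{h+1})$ and $\zeta=Y-\mathbb E[Y\mid s_h,a_h]$. We then also require:

- **(G3)** $\big|\widehat{\mathbb E}^\pi|V_{h+1}(s_{h+1})|-D_\pi\big|\le\alpha(D_\pi+J(\pi))$.
- **(G4)** If $D_\pi\le8J(\pi)$, then $\|\widehat{\mathbb E}^\pi[\psi_h\zeta]\|_2\le\alpha J(\pi)$.

By (G1), $|(J(\pi)/\widehat J_\pi)^2-1|\le3\alpha$. Together with (G2) and $5\alpha N\le1/2$, this gives
$$-5\alpha\Sigma_h\preceq\widehat\Sigma_{\pi,h}-\Sigma_{\pi,h}\preceq5\alpha\Sigma_h,\qquad\tfrac12\Sigma_h\preceq\widehat\Sigma_h\preceq\tfrac32\Sigma_h.\tag{1}$$

In Sections C.2–C.4, we assume that all batches drawn so far are good.

### C.2 Planning

For each step $i$ that Plan has fitted, define $z_i$ by
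$$\theta_i=\omega_i+\mathcal T\theta_{i+1}+z_i,$$
with $\mathcal T\theta_{k+1}=0$. Put $z_i=0$ for the other steps. The *perturbed cost* is
$$\widetilde J(\rho)=J(\rho)+\sum_i\langle z_i,x_i^\rho\rangle .$$

**Lemma 1 (Value Decomposition).** Suppose the fitted steps are $h,\dots,k$. Every policy $\rho$ of finite cost satisfies
$$\widetilde J(\rho)\ge\mathbb E^\rho\sum_{i<h}c_i+\langle\theta_h,x_h^\rho\rangle,$$
with equality if $\rho$ is greedy after step $h$.

*Proof.* For $h\le i<k$, completeness gives
$$\langle\mathcal T\theta_{i+1},x_i^\rho\rangle=\mathbb E^\rho V_{i+1}(s_{i+1})\le\langle\theta_{i+1},x_{i+1}^\rho\rangle,$$
with equality for the greedy rule. Substitute $\omega_i+z_i=\theta_i-\mathcal T\theta_{i+1}$ and telescope. ∎

**Lemma 2 (Guarantee for Plan).** Suppose $\sum_i\|\xi_i\|_i\le1/8$. Every fitted step satisfies $\|z_h-\xi_h\|_h\le4N\alpha$, so $\sum_i\|z_i\|_i\le1/4$. If Plan stops early, its output $\pi'$ satisfies $\widetilde J(\pi')\le J(\pi')/2$. Otherwise $\pi'$ minimizes $\widetilde J$ over all policies of finite cost.

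*Proof.* *Regression error.* If step $h$ is fitted, the test in line 1 did not fire. By (G1) and (G3), $D_\pi\le8J(\pi)$ for all $\pi\in\mathcal P$. For $e=z_h-\xi_h$, the normal equations read
$$\widehat\Sigma_he=\sum_\pi\widehat J_\pi^{-2}\,\widehat{\mathbb E}^\pi[\phi_h\zeta].$$
Under $\pi$, we have $\langle e,\phi_h\rangle=J(\pi)\langle\Sigma_h^{1/2}e,\psi_h\rangle$. So (1), (G1) and (G4) give
$$\tfrac12\|e\|_h^2\le e^\top\widehat\Sigma_he\le2N\alpha\|e\|_h .$$
Since $4NH\alpha\le1/8$, the first claim follows.

*Stopping in line 1.* Suppose the test fires for $\pi$. By (G1) and (G3), $D_\pi\ge4J(\pi)$. Along a trajectory of $\pi$, for $i>h$,
$$V_i(s_i)\le\langle\theta_i,\phi_i\rangle=c_i+\langle z_i,\phi_i\rangle+\mathbb E[V_{i+1}(s_{i+1})\mid s_i,a_i].$$
Because $\pi\in\mathcal P$, we have $\mathbb E^\pi|\langle z_i,\phi_i\rangle|\le J(\pi)\|z_i\|_i$. Taking positive parts and iterating yields
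$$\mathbb E^\pi V_{h+1}^+\le J(\pi)\Big(1+\sum_i\|z_i\|_i\Big)\le\tfrac54J(\pi).$$
Hence $\mathbb E^\pi V_{h+1}=2\,\mathbb E^\pi V_{h+1}^+-D_\pi\le-\frac32J(\pi)$. The output lies in $\Pi$, so it has finite cost. Lemma 1 at step $h+1$ gives
$$\widetilde J(\pi')=\mathbb E^\pi\sum_{i\le h}c_i+\mathbb E^\pi V_{h+1}<0 .$$

*Stopping in line 3.* By Assumption 1(b), playing $\nu_{i,1}$ at every step gives $\mathbb Ec_i\le\Lambda^i$. So the escape guarantee applies, and the steps before $h$ cost at most $\Lambda^H$ in total. By Lemma 1,
$$\widetilde J(\pi')\le\Lambda^H+\tfrac12\mathbb E^{\pi'}c_h-\Lambda^H\le J(\pi')/2 .$$

*No early stop.* Lemma 1 gives $\widetilde J(\rho)\ge\mathbb EV_1(s_1)$, with equality for the greedy policy. ∎

### C.3 Improving the Cover

**Lemma 3.** If the pool is a $\bar\Gamma$-cover before the Improve step, it is a $30\sqrt d$-cover afterwards.

*Proof.* Consider a round whose pool is not a $30\sqrt d$-cover. Choose $\rho$ with
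$$U:=\max_h\|x_h^\rho\|_h^*/J(\rho)>30\sqrt d,$$
and let $h$ attain the maximum. Note that $U\le\bar\Gamma<\infty$. By (1),
$$\sum_i\langle g_{h,i},x_h^\rho\rangle^2\ge\tfrac23U^2J(\rho)^2 .$$
So one of this round's perturbations satisfies $\langle\xi_h,x_h^\rho\rangle\le-UJ(\rho)/(15\sqrt d)$. Also by (1), $\|\xi_h\|_h\le\sqrt2/12\le1/8$, so Lemma 2 applies to that call.

If the call does not stop early, its output $\pi'$ satisfies
$$\widetilde J(\pi')\le\widetilde J(\rho)\le J(\rho)\Big(1-\frac U{15\sqrt d}+4NH\alpha U\Big)<0,$$
because $4NH\alpha\le1/(30\sqrt d)$. Thus $\widetilde J(\pi')\le J(\pi')/2$ in every case. Since $\sum_i\|z_i\|_i\le1/4$, the vectors $y_i=x_i^{\pi'}/J(\pi')$ satisfy
$$\max_i\|y_i\|_i^*\ge2.\tag{2}$$

We measure progress through these means only, since the second moments of $\pi'$ could be arbitrarily large. Let $\Sigma_i^0$ be the value of $\Sigma_i$ before the first round. Start from $W_i=\Sigma_i^0$, and add $y_iy_i^\top$ to $W_i$ after each round of the above kind.

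By Jensen's inequality, $y_iy_i^\top\preceq\Sigma_{\pi',i}$, so $W_i\preceq\Sigma_i$ at all times. By (2), each such round at least doubles $\prod_i\det W_i$, where determinants are taken on the range of $\Sigma_i^0$. The initial cover property gives $y_iy_i^\top\preceq\bar\Gamma^2\Sigma_i^0$. If the conclusion failed, all $R$ rounds would be of this kind, and
$$2^R\le(1+R\bar\Gamma^2)^{dH}<(2dH\bar\Gamma)^{8dH}\le2^R,$$
a contradiction. ∎

### C.4 Extending the Horizon

**Lemma 4.** For $\pi\in\Pi$ and $f=\langle v,\phi_h\rangle$, we have $\|f\|_{4,\pi}\le4\kappa^3(\|f\|_{1,\pi}+\sigma_h(v))$.

*Proof.* If $\|f\|_2\le\sigma_h(v)$, this is immediate. Otherwise $\|f\|_4\le2\kappa\|f\|_2$. Hölder's inequality $\|f\|_2^3\le\|f\|_1\|f\|_4^2$ then gives $\|f\|_2\le4\kappa^2\|f\|_1$. Insert this into Assumption 2. ∎

**Lemma 5 (Pruning).** The spanner selection turns a $\Gamma$-cover into a $4d\sqrt N\,\Gamma$-cover.

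*Proof.* Let primes denote sums over the selected policies. Each of the at most $dN$ vectors $b=b_{\pi,h,i}$ satisfies $bb^\top\preceq4d\,\widehat\Sigma_h'$, by the spanner property and Cauchy–Schwarz. By (1),
$$\tfrac12\Sigma_h\preceq4d^2N\,\widehat\Sigma'_h\preceq4d^2N\,\Sigma'_h+20\alpha d^2N^2\,\Sigma_h .$$
The last coefficient is at most $1/4$, so $\Sigma_h\preceq16d^2N\,\Sigma'_h$. ∎

**Lemma 6 (Probing).** Let $k\ge2$, and let $\mathcal P$ be a $\Gamma$-cover at horizon $k-1$. Suppose it has at most $dH$ members, each with $J_{k-1}(\pi)\le\bar M$. Then the Extend step produces a $104\kappa^3\Lambda^3\sqrt{dH}\,\bar M\,\Gamma$-cover at horizon $k$.

*Proof.* By Assumption 1(b), appending a probe multiplies a policy's cost by at most $2\Lambda$. Also $J_k\ge J_{k-1}$. So the cover property at steps $h<k$ holds with constant $2\Lambda\Gamma$.

For step $k$, fix $v$ with $\|v\|_k\le1$ in the new pool, and put $f_j(s)=\langle v,\phi_k(s,\nu_{k,j}(s))\rangle$. Every $\pi\in\mathcal P$ satisfies
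$$\sum_j\mathbb E^\pi f_j(s_k)^2\le(2\Lambda\bar M)^2.\tag{3}$$
Let $t=1/(8\Lambda^2\bar M)$ and $\theta=\omega_k+tv$. By Assumption 1(a), any finite-cost continuation of $\pi$ satisfies
$$\mathbb E|\langle\theta,\phi_k\rangle-c_k|\le\tfrac14\mathbb Ec_k.\tag{4}$$
An escape rule for $(\theta,\Lambda\bar M)$ would contradict (4). Hence $\theta\in\Theta_k$.

We claim that
$$\|V_\theta(s_k)\|_{2,\pi}\le12\kappa^3\Lambda J_{k-1}(\pi).\tag{5}$$
In the general setting, let $\bar c$ be the expected cost of the greedy action after $\pi$. Applying (4) to the greedy rule and to $\nu_{k,1}$ gives
$$\tfrac34\bar c\le\mathbb E^\pi V_\theta\le\tfrac54\Lambda J_{k-1}(\pi).$$
By (4) again, $\mathbb E^\pi|V_\theta|\le\frac54\bar c\le3\Lambda J_{k-1}(\pi)$. Lemma 4, applied to the greedy continuation of $\pi$, gives (5).

In the bounded setting, Assumption 1(a) for point masses gives $|V_\theta(s)|\le2+2t\Lambda\max_j|f_j(s)|$. By (3), $\|V_\theta\|_{2,\pi}\le5/2$, which also gives (5).

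By Jensen's inequality and (5), $\|\mathcal T\theta\|_{k-1}\le12\kappa^3\Lambda\sqrt{dH}$ in the old pool. So every policy $\rho$ of finite cost satisfies
$$\mathbb E^\rho c_k+t\langle v,x_k^\rho\rangle=\langle\theta,x_k^\rho\rangle\ge\langle\mathcal T\theta,x_{k-1}^\rho\rangle\ge-12\kappa^3\Lambda\sqrt{dH}\,\Gamma J_k(\rho).$$
Therefore $-\langle v,x_k^\rho\rangle\le13\kappa^3\Lambda\sqrt{dH}\,\Gamma J_k(\rho)/t$. Taking the supremum over $v$ proves the lemma. ∎

**Lemma 7 (Invariant).** After each Extend step the pool is a $\bar\Gamma$-cover. After each Improve step it is a $30\sqrt d$-cover.

*Proof.* The second claim follows from the first by Lemma 3. We prove the first by induction, together with two further claims about the pool just after the $k$-th extension: its members cost at most $(8\Lambda)^k$, and in the general setting it is an $F^k$-cover.

For $k=1$, Assumption 1 shows that the probes cost at most $\Lambda$ and form a $\Lambda^2$-cover.

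Assume the claims at stage $k$. By (G1), the deletion step keeps every policy that was present just after the extension. Every policy it keeps costs at most $4(8\Lambda)^k$. In the general setting, the remaining pool is thus still an $F^k$-cover. In the bounded setting, costs are at most $2k$ and nothing is deleted, so it is a $30\sqrt d$-cover. In both settings its members cost at most $\bar M$.

Lemmas 5 and 6 together multiply the cover constant by $F$. After the next extension, costs are at most $2\Lambda\cdot4(8\Lambda)^k=(8\Lambda)^{k+1}$. ∎

### C.5 Main Steps of the Proof

**Lemma 8 (High-Probability Event).** With probability at least $1/2$, all batches are good.

*Proof.* Condition on the history before a batch, and suppose that all earlier batches were good. We claim that, for $\pi\in\mathcal P$,
$$\Big\|\sum_hC_h\Big\|_{4,\pi}\le4\kappa^4J(\pi),\tag{6}$$
$$\|\langle v,\phi_h\rangle\|_{4,\pi}\le KJ(\pi)\|v\|_h,\qquad\|V_{h+1}(s_{h+1})\|_{4,\pi}\le K(D_\pi+J(\pi)).\tag{7}$$

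In the general setting, Lemma 4 gives $\|C_h\|_4\le\kappa\|c_h\|_4\le4\kappa^4\mathbb Ec_h$. In the bounded setting, $C_h\le2\mathbb Ec_h$. This proves (6), in fact for every $\pi\in\Pi$.

In the general setting, the first bound in (7) follows from Assumption 2. The second follows from Lemma 4, applied to the policy that follows $\pi$ through step $h$ and then acts greedily.

In the bounded setting, we must also bound the terms $\sigma$. All costs $J(\rho)$ lie in $[1,2H]$, and the pool is a $\bar\Gamma$-cover by Lemma 7. So $\sigma_h(v)\le2H\bar\Gamma\|v\|_h$. Continuing an arbitrary policy greedily after step $h+1$, Lemmas 1 and 2 give
$$\sigma_{h+1}(\theta_{h+1})\le2H(1+\bar\Gamma/4)\le2H\bar\Gamma .$$
The same two applications now prove (7).

By (7), $\mathbb E^\pi\|\psi_h\|_2^4\le d^2K^4$. If $D_\pi\le8J(\pi)$, then $\|Y\|_4\le10KJ(\pi)$ and $\|\zeta\|_4\le20KJ(\pi)$. In that case $\psi_h\zeta/J(\pi)$ has mean zero and, by Cauchy–Schwarz, second moment at most $400dK^4$. By Chebyshev's inequality, each individual requirement in (G1)–(G4) fails with probability at most
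$$\frac{400d^2K^4}{n\alpha^2}\le\frac1{40H^3N^2}.$$

A batch has at most $4HN$ requirements. There are at most $H(R(1+2dH^2)+2)+H\le5H^2N$ batches. A union bound over the first bad batch completes the proof. ∎

*Proof of Theorems 1 and 2.* Suppose all batches are good. The final pool is a $30\sqrt d$-cover. In the final call to Plan, Lemma 2 therefore gives, for every $\rho$ of finite cost,
$$|\widetilde J(\rho)-J(\rho)|\le4NH\alpha\cdot30\sqrt d\,J(\rho)\le\tfrac\varepsilon3J(\rho).$$
This rules out an early stop, so the output minimizes $\widetilde J$. Hence
$$J(\widehat\pi)\le\frac{1+\varepsilon/3}{1-\varepsilon/3}J^\star\le(1+\varepsilon)J^\star .$$

One run uses at most $5H^2N^2n$ episodes and polynomially many operations per episode. If a bad batch makes a step undefined, we stop and output a probe policy. Thus every run outputs a member of $\Pi$.

Make $\lceil\log_2(2/\delta)\rceil$ independent runs with accuracy $\varepsilon/4$. With probability at least $1-\delta/2$, one of them succeeds. By (6), median-of-means estimation gives the cost of every output to relative error $\varepsilon/8$, with probability at least $1-\delta/2$. This takes $O(\kappa^8\varepsilon^{-2}\log(2/\delta))$ episodes per output. The output with the smallest estimate then costs at most $(1+\varepsilon)J^\star$.

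In the general setting $K=4\kappa^4$, which gives Theorem 2. In the bounded setting, $K$ is polynomial in $d,H,m,\Lambda,\kappa$, and $J^\star\le2H$. Replacing $\varepsilon$ by $\varepsilon/(2H)$ gives Theorem 1. ∎

## D Proof of Proposition 1

**(a)** Let $p=\kappa^{-4}\le1/2$. There are two actions. With probability $1-p$, the state is one where both cost $1$. With probability $p$, it is a rare state where they cost $1$ and $10/p$, in unknown order. Use three indicator features, and the two constant actions as probes. The assumptions hold with $\Lambda=11$, and $J^\star=1$.

The costs of any policy under the two orders sum to at least $10$, so it succeeds under at most one. In $1/(10p)$ episodes, the rare state is seen with probability at most $1/10$. The two success probabilities therefore sum to at most $1.1<4/3$.

**(b)** Take one state, actions $u\in\mathbb R$, features $(1,u,u^2)$, and
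$$c(u)=3+3L^2(u-a)^2\ge1+u^2 .$$
Here $L$ is large and $a$ is uniform on $\{0,3/L,6/L,\dots\}\cap[0,1]$. The observed cost is $C=c(u)Z$, where $\mathbb EZ=1$ and $\log Z$ is uniform on an interval of length one. With the probes and oracle of Section 6.2, the assumptions hold with $\kappa=3$ and $\Lambda=15L^2$.

A policy of cost at most $2J^\star=6$ has mean action within $1/L$ of $a$, and so determines $a$. For fixed $u$, the value $c(u)$ varies with $a$ by a factor of at most $4L^2$. So $\log C$ lies in an interval of length $1+\log(4L^2)$, while given $a$ it is uniform on an interval of length one. Each episode thus carries at most $\log(1+\log(4L^2))$ nats about $a$. Fano's inequality gives the bound $\Omega(\log L/\log\log L)$. ∎
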